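\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\grk}{grk}
\DeclareMathOperator{\diag}{diag}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newenvironment{proof}{\noindent\textbf{Proof.}}{\hfill$\square$\medskip}

\title{Zeros of Networked Systems with Identical MIMO Agents and Scalar Interconnection Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
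\maketitle

\begin{abstract}
This paper determines the invariant zeros, with multiplicities, of networks of identical MIMO linear agents. The agents are coupled by scalar weights and a common gain, through the same input and output matrices as the external signals. Without direct feedthrough the agent and the gain are arbitrary; with feedthrough the agent is square and the gain is the identity. No minimality or invertibility is assumed. The zero polynomial of the network is factored in terms of the Kronecker invariants of the interconnection and finitely many polynomials of the agent. The factorization rests on exact recursions for cascades of agents, with sharp starting points. We identify exactly which data of the interconnection affect the zero polynomial, and find the network size beyond which every network-invariant mode must be a zero. The factorization extends to blocked networks with periodic agents and gains and constant weights.
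\end{abstract}

\section{Introduction}

An invariant zero of a linear system corresponds to a motion that leaves no trace in the output. In a network this is a security concern, because an attacker can excite such a motion without being detected \cite{Teixeira}. Networks can be large, so one would like to obtain their zeros from separate information on the agent and on the interconnection. For poles, such a separation is well known \cite{FaxMurray}.

For zeros, Zamani, Helmke and Anderson \cite{ZHA} obtained it for identical minimal SISO agents, building on \cite{FuhrmannHelmke}. Let $g$ be the agent transfer function. Their main result \cite[Theorem~4]{ZHA} says that $z_0$ is a zero of the network exactly when $1/g(z_0)$ is a finite or infinite zero of the interconnection. They list MIMO agents and periodic topologies as open problems. Product formulas for transfer functions in networks of SISO agents appear in \cite{Herman}, and the multiplicities in the SISO case are governed by Noferini's theorem on scalar rational substitutions \cite{Noferini}. Relations between zeros and the graph are studied in \cite{AbadTorres}.

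For identical MIMO agents, the closest work known to us concerns controllability and observability \cite{Trumpf,XueRoy17,XueRoy18}. In particular, Xue and Roy \cite{XueRoy18} introduced \emph{network-invariant modes}, which are eigenvalues of the network for every choice of weights, and showed that they obstruct controllability.

Here we solve the MIMO problem for networks with scalar weights and a common gain $K$, in which the coupling and the external signals use the same agent matrices $B$ and $C$. If the network has direct feedthrough, we take a square agent and $K=I$. The model contains the homogeneous networks of \cite{ZHA}. The answer is organized by the polynomial
\[
\chi(z,\lambda)=\det(zI-A-\lambda BKC).
\]
Let $d(z)$ be its leading coefficient in $\lambda$, and let $f(z)$ be the greatest common divisor of its coefficients. Three kinds of factors make up the zero polynomial of the network.
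\begin{enumerate}
\item A finite zero $\eta$ of the interconnection contributes $\chi(z,\eta)$.
\item An infinite zero of order $k$ contributes a polynomial $d_k$. From an explicit threshold on, $d_{k+1}=d\,d_k$.
\item A right or left minimal index $k$ contributes a polynomial $c_k$ or $o_k$. For $k>\rank BKC$, raising $k$ by one multiplies it by $f$.
\end{enumerate}
The first kind is the expected analogue of \cite{FaxMurray,ZHA}. The second can contain points that are not zeros of the agent. The third has no counterpart for minimal SISO agents, and it can produce unstable zeros when the interconnection has no zeros at all. Our reduction to cascades uses the classical transformations of Morse \cite{Morse} and Thorp \cite{Thorp}. The main work lies in the two recursions, which cover singular, non-square and non-minimal agents.

Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:homog} proves the factorization, shows that it is sharp, and draws consequences for design. Section~\ref{sec:blocked} treats periodic agents and gains by blocking, and Section~\ref{sec:concl} concludes.

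\section{Problem Statement and Preliminaries}\label{sec:prelim}

Consider $N$ copies of an agent with $n\ge1$ states, $m_0$ inputs and $p_0$ outputs,
\[
x_i(t+1)=Ax_i(t)+Bv_i(t),\qquad w_i(t)=Cx_i(t),\qquad i=1,\dots,N.
\]
The stacked signals are linked to an external input $u$ and output $y$ by
\begin{equation}\label{eq:coupling}
v=(L\otimes K)w+(R\otimes I)u,\qquad y=(S\otimes I)w+(D\otimes I)u .
\end{equation}
Here $K\in\R^{m_0\times p_0}$ is the gain. The real matrices $L,R,S,D$, of sizes $N\times N$, $N\times m$, $p\times N$ and $p\times m$, form the \emph{interconnection}. Throughout we assume that
\begin{equation}\label{eq:assume}
D=0,\qquad\text{or}\qquad m_0=p_0\ \text{ and }\ K=I.
\end{equation}
If $D=0$, then $D\otimes I$ denotes a zero matrix of the appropriate size. Put
\[
Z(z)=zI-A,\qquad H=BKC,\qquad G(z)=CZ(z)^{-1}B.
\]
The system matrices of the network and of the interconnection are
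\begin{equation}\label{eq:Sigma}
\Sigma(z)=\begin{pmatrix}I_N\otimes Z(z)-L\otimes H&-R\otimes B\\ S\otimes C&D\otimes I\end{pmatrix},
\qquad
\Sigma_0(\lambda)=\begin{pmatrix}\lambda I-L&-R\\S&D\end{pmatrix}.
\end{equation}
Their transfer functions are denoted by $\Gamma(z)$ and $\phi(\lambda)$. We write $\grk$ for normal rank and $x_+=\max(x,0)$.

\begin{definition}
The \textbf{zero polynomial} of a polynomial matrix is the monic product of the nonzero diagonal entries of its Smith form. Its roots, counted with multiplicity, are the \textbf{finite zeros}. The zero polynomials of $\Sigma$ and $\Sigma_0$ are denoted by $\psi$ and $\psi_0$.
\end{definition}

As in \cite{ZHA}, the finite zeros are thus the points where the rank of the system matrix drops below its normal rank. They belong to the realization, which need not be minimal.

We attach the following data to the agent and the gain. Write
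\[
\chi(z,\lambda)=\det(Z(z)-\lambda H)=\sum_{i=0}^{\delta}\chi_i(z)\lambda^i,\quad \chi_\delta\ne0,
\qquad \rho=\rank H,\qquad \kappa=\rho-\delta+2 .
\]
Every minor of $Z-\lambda H$ has degree at most $\rho$ in $\lambda$, so $\delta\le\rho$. Let $d$ be $\chi_\delta$ made monic, and let $f$ be the monic greatest common divisor of $\chi_0,\dots,\chi_\delta$. The roots of $f$ are the network-invariant modes of \cite{XueRoy18}. Regard $Z-\lambda H$ as a matrix over $\C(\lambda)[z]$, and let $\mathcal F$ be the list of its elementary divisors of the form $(z-z_0)^\gamma$ with $z_0\in\C$. Their product is $f$.

Let $E_k$ be the $k\times k$ lower shift matrix and $e_i$ the $i$th unit vector. Put $\cT_k=I_k\otimes Z-E_k\otimes H$. The four types of \textbf{cascades} of length $k$ are
\begin{equation}\label{eq:cascades}
\begin{aligned}
\cJ_{k,\eta}&=\cT_k-\eta I_k\otimes H,&\qquad
\cC_k&=\begin{pmatrix}\cT_k&-e_1\otimes B\end{pmatrix},\\
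\cO_k&=\begin{pmatrix}\cT_k\\ e_k^\top\otimes C\end{pmatrix},&
\cD_k&=\begin{pmatrix}\cT_k&-e_1\otimes B\\ e_k^\top\otimes C&0\end{pmatrix}.
\end{aligned}
\end{equation}
The transfer function of $\cD_k$ is $\Gamma_k=G(KG)^{k-1}$. We let $\cC_0$ and $\cO_0$ be the empty matrices of sizes $0\times m_0$ and $p_0\times0$, and $\cD_0=I_{m_0}$. The zero polynomials of $\cC_k,\cO_k,\cD_k$ are $c_k,o_k,d_k$, with $c_0=o_0=d_0=1$.

We will use the following \emph{duality}. Transposing a cascade and reversing the order of its agents gives, up to signs, a cascade for the data $(Z^\top,C^\top,B^\top,K^\top)$ in place of $(Z,B,C,K)$. This exchanges the types $\cC$ and $\cO$ and preserves $\chi$, $\rho$ and $\mathcal F$.

For the scalar agent $Z=\lambda$, $B=C=K=1$, the cascades are the Kronecker blocks, up to signs and permutations. Recall that strict equivalence means multiplication on both sides by constant invertible matrices. Kronecker's theorem takes the following form.

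\begin{theorem}[\cite{Gantmacher,Morse,Thorp}]\label{thm:kron}
Let $r=\grk\phi$. Over $\C$, the pencil $\Sigma_0$ is strictly equivalent to a direct sum
\begin{equation}\label{eq:sum}
\bigoplus_{i=1}^{s}\cJ_{a_i,\eta_i}\ \oplus\ \bigoplus_{i=1}^{r}\cD_{k_i}\ \oplus\ \bigoplus_{i=1}^{m-r}\cC_{\alpha_i}\ \oplus\ \bigoplus_{i=1}^{p-r}\cO_{\beta_i}
\end{equation}
of cascades of the scalar agent, with $a_i\ge1$ and $k_i,\alpha_i,\beta_i\ge0$. The summands are unique up to order, their lengths add up to $N$, and exactly $\rank D$ of the $k_i$ vanish.
\end{theorem}

Thus $\psi_0=\prod_i(\lambda-\eta_i)^{a_i}$. The positive $k_i$ are the \emph{orders of the zeros at infinity}, and the $\alpha_i$ and $\beta_i$ are the \emph{right} and \emph{left minimal indices}. The same terms apply to any state-space system. A zero at infinity exists exactly when $\rank D<\grk\phi$, which is the definition used in \cite{ZHA}.

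\section{Zeros of Homogeneous Networks}\label{sec:homog}

We first split the network into cascades and then analyze long cascades. Lemmas~\ref{lem:split}--\ref{lem:degree} and Propositions~\ref{prop:d}--\ref{prop:c} are proved for an arbitrary square polynomial matrix $Z(z)$ with $\det Z\ne0$. This generality is needed in Section~\ref{sec:blocked}.

\begin{lemma}\label{lem:split}
The matrix $\Sigma(z)$ is strictly equivalent over $\C$ to the direct sum \eqref{eq:sum} formed with the data $(Z,B,C,K)$.
\end{lemma}

\begin{proof}
After permuting rows and columns, the scalar sum \eqref{eq:sum} is the system matrix $\Sigma_0'$ of a complex interconnection $(L',R',S',D')$ of the same dimensions. Both $\Sigma_0$ and $\Sigma_0'$ have $\diag(I_N,0)$ as the coefficient of $\lambda$. This forces a strict equivalence between them to have the form
\[
\Sigma_0'=\begin{pmatrix}P&J\\0&W\end{pmatrix}\Sigma_0\begin{pmatrix}P^{-1}&0\\F&V\end{pmatrix}
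\]
with $P,V,W$ invertible. Hence
\begin{align*}
L'&=P(LP^{-1}+RF)-J(SP^{-1}+DF),& R'&=(PR-JD)V,\\
S'&=W(SP^{-1}+DF),& D'&=WDV.
\end{align*}
By \eqref{eq:assume}, $(D\otimes I)(F\otimes KC)=DF\otimes C$ and $(J\otimes BK)(D\otimes I)=JD\otimes B$. Using also $H=BKC$, multiplication shows that
\[
\begin{pmatrix}P\otimes I&J\otimes BK\\0&W\otimes I\end{pmatrix}\Sigma(z)
\begin{pmatrix}P^{-1}\otimes I&0\\F\otimes KC&V\otimes I\end{pmatrix}
\]
is the network matrix \eqref{eq:Sigma} of $(L',R',S',D')$. The outer factors are constant and invertible. Undoing the permutations blockwise gives the direct sum.
\end{proof}

The cascade $\cD_k$ may have both a left and a right kernel, so $d_k$ need not be a determinant. The following standard identity accounts for the kernels. We write $\doteq$ for equality up to a nonzero constant, and $\Pi[\mathsf I,\mathsf J]$ for the submatrix with rows $\mathsf I$ and columns $\mathsf J$. Empty determinants equal $1$.

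\begin{lemma}\label{lem:minor}
Let $\Pi(z)$ have normal rank $w$ and zero polynomial $\theta$. Let the rows of $X$ and the columns of $Y$ be $\C[z]$-bases of its left and right polynomial kernels. If $|\mathsf I|=|\mathsf J|=w$, then
\[
\det\Pi[\mathsf I,\mathsf J]\doteq\theta\,\det X[\,\cdot\,,\mathsf I^c]\,\det Y[\mathsf J^c,\,\cdot\,].
\]
\end{lemma}

\begin{proof}
Write $\Pi=U\diag(\Lambda,0)V$ with $U,V$ unimodular and $\det\Lambda=\theta$. With $\mathsf W=\{1,\dots,w\}$, the minor equals $\theta\det U[\mathsf I,\mathsf W]\det V[\mathsf W,\mathsf J]$. Jacobi's identity for complementary minors gives the claim for the bases $X=U^{-1}[\mathsf W^c,\cdot\,]$ and $Y=V^{-1}[\,\cdot\,,\mathsf W^c]$. Other bases differ from these by unimodular factors.
\end{proof}

\begin{proposition}\label{prop:d}
Let $k\ge\kappa$. Then $\grk\Gamma_k=\delta$, every root of $d_k$ is a root of $d$, and
\[
d_{k+1}=d\,d_k .
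\]
\end{proposition}

\begin{proof}
We treat two cases together. In the first, the field is $\C(z)$ and $Z=Z(z)$. In the second, the field is $\C$ and $Z=Z(z_0)$, where $d(z_0)\neq0$. In both cases $\det(Z-\lambda H)$ is nonzero and has degree $\delta$ in $\lambda$. The Weierstrass form \cite{Gantmacher} gives invertible $P,Q$ over the field such that
\[
PZQ=\diag(Z_1,I),\qquad PHQ=\diag(I_\delta,M),
\]
with $M$ nilpotent. Since $\rank M=\rho-\delta$, we have $M^{\kappa-1}=0$. Partition $PB=\binom{B_1}{B_2}$ and $CQ=(C_1\ \ C_2)$ accordingly. From $H=BKC$ we get $B_1KC_1=I_\delta$. Thus $B_1$ is surjective and $C_1$ is injective.

A vector $(x_1,\dots,x_k,u)$ with $x_t=Q\binom{\xi_t}{\omega_t}$ lies in $\ker\cD_k$ exactly when
\[
Z_1\xi_1=B_1u,\quad Z_1\xi_{t+1}=\xi_t\ \ (t<k),\quad \omega_t=M^{t-1}B_2u\ \ (t\le k),\quad C_1\xi_k+C_2\omega_k=0 .
\]
As $k\ge\kappa$, we have $\omega_k=0$. Hence $\xi_k=0$, and then every $\xi_t$ vanishes. The kernel is therefore described by
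\begin{equation}\label{eq:kernel}
B_1u=0,\qquad x_t=Q\begin{pmatrix}0\\M^{t-1}B_2u\end{pmatrix},\quad t=1,\dots,k.
\end{equation}
It has dimension $m_0-\delta$ in both cases. So $\grk\cD_k=kn+\delta$, and this rank is attained wherever $d(z_0)\ne0$. This proves the first two claims.

Now work over $\C(z)$. By \eqref{eq:kernel}, the right kernel of $\cD_{k+1}$ arises from that of $\cD_k$ by inserting $x_{k+1}=0$. The same then holds for the polynomial kernels, so they have bases with identical input components. By duality, the left polynomial kernels have bases with identical output components.

The matrix $Z_1$ is invertible, and
\[
\Gamma_k=CZ^{-1}(HZ^{-1})^{k-1}B=C_1Z_1^{-k}B_1+C_2M^{k-1}B_2=C_1Z_1^{-k}B_1 .
\]
Choose $\delta$ independent rows $\mathsf I_0$ of $C_1$ and $\delta$ independent columns $\mathsf J_0$ of $B_1$. Let $\Delta_k$ be the minor of $\cD_k$ on all rows and columns of $\cT_k$, the outputs $\mathsf I_0$ and the inputs $\mathsf J_0$. By the Schur complement formula,
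\[
\Delta_k=\Bigl(\frac{\det Z}{\det Z_1}\Bigr)^{k}\det C_1[\mathsf I_0,\cdot\,]\,\det B_1[\,\cdot\,,\mathsf J_0]\ne0 .
\]
Apply Lemma~\ref{lem:minor} to $\Delta_k$ and $\Delta_{k+1}$. The complementary minors involve only input and output components of the kernel bases, so they are the same for both. Hence $d_{k+1}/d_k\doteq\det Z/\det Z_1$. Finally, $\chi$ is a multiple of $\det(Z_1-\lambda I)$ by a factor independent of $\lambda$. Thus $\det Z_1=\pm\chi_0/\chi_\delta$, where $\chi_0=\det Z$, and so $d_{k+1}/d_k=d$.
\end{proof}

For the cascades $\cC_k$ we work modulo powers of $z-z_0$. The essential point is that the degree bound in the next lemma does not depend on the power.

\begin{lemma}\label{lem:degree}
Fix $z_0\in\C$ and $j\ge1$, and put $\pi=z-z_0$. Let $\gamma_1\le\dots\le\gamma_n$ be the exponents of $\pi$ in the Smith form of $Z-\lambda H$ over $\C(\lambda)[z]$. Let $\cY$ be the space of row vectors $y$ over $\C(\lambda)[z]/(\pi^j)$ with $y(Z-\lambda H)=0$. Then $\cY$ has dimension
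\[
h_j=\sum_{i=1}^n\min(j,\gamma_i)
\]
over $\C(\lambda)$. It has a basis of vectors that are polynomial in $\lambda$ of degree at most $\rho$.
\end{lemma}

\begin{proof}
Put $\Pi=Z-\lambda H$ and work in the localization of $\C(\lambda)[z]$ at $\pi$. Let $s_i=\gamma_1+\dots+\gamma_i$ and $s_0=0$. Every $i\times i$ minor of $\Pi$ is divisible by $\pi^{s_i}$, and the quotient lies in $\C[z,\lambda]$. Perform Gaussian elimination, always choosing a pivot of least $\pi$-order. The pivots have orders $\gamma_1,\dots,\gamma_n$. So, after permuting rows and columns, the leading principal $i\times i$ minor has order exactly $s_i$ for each $i$.

Form the row $y^{(i)}$ from the cofactors of the last column of the leading $i\times i$ submatrix, divided by $\pi^{s_{i-1}}$ and padded with zeros. Its entries are polynomials of degree at most $\rho$ in $\lambda$. Its $i$th entry is a unit of the local ring. Thus the lower triangular matrix $Y$ with rows $y^{(i)}$ is invertible over that ring.

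The $l$th entry of $y^{(i)}\Pi$ is $\pi^{-s_{i-1}}$ times the determinant on rows $1,\dots,i$ and columns $1,\dots,i-1,l$ of $\Pi$. It vanishes for $l<i$, has order $\gamma_i$ for $l=i$, and has order at least $\gamma_i$ for $l>i$. Hence $Y\Pi=\diag(\pi^{\gamma_1},\dots,\pi^{\gamma_n})W$ with $W$ invertible over the local ring. It follows that the vectors $\pi^ly^{(i)}$ with $(j-\gamma_i)_+\le l<j$ form a basis of $\cY$.
\end{proof}

\begin{proposition}\label{prop:c}
For every $k\ge0$, the quotient $c_{k+1}/c_k$ is a polynomial that divides both $c_{k+2}/c_{k+1}$ and $f$. For $k\ge\rho+1$, the finite elementary divisors of $\cC_{k+1}$ are those of $\cC_k$ together with $\mathcal F$; in particular
\[
c_{k+1}=f\,c_k .
\]
The same statements hold for $\cO_k$ and $o_k$.
\end{proposition}

\begin{proof}
Keep the notation of Lemma~\ref{lem:degree}, and let $\mathcal W=(\C[z]/(\pi^j))^{1\times n}$. Let $\cY_i$ be the complex vector space of elements of $\cY\cap\mathcal W[\lambda]$ of degree at most $i$. Let $\cU_i\subseteq\mathcal W$ be the space of their coefficients of $\lambda^i$, and put $\cY_{-1}=\cU_{-1}=0$. Then
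\[
\cU_{i-1}\subseteq\cU_i,\qquad \dim\cY_i=\dim\cY_{i-1}+\dim\cU_i .
\]
Vectors with independent leading coefficients are independent over $\C(\lambda)$, so $\dim\cU_i\le h_j$.

We next use the reduction argument for minimal bases \cite{Forney}. By Lemma~\ref{lem:degree}, $\cY$ has bases contained in $\cY_\rho$. Choose one with the least sum of degrees. A linear relation among its leading coefficients would allow us to lower the degree of a highest-degree vector in the relation. So these coefficients are independent, and
\begin{equation}\label{eq:stable}
\dim\cU_i=h_j\qquad\text{for } i\ge\rho .
\end{equation}

Let $\nu_j(k)$ be the complex dimension of the left kernel of $\cC_k$ modulo $\pi^j$, with $\nu_j(0)=0$. A row $(y_1,\dots,y_k)\in\mathcal W^k$ lies in this kernel exactly when
\[
y_1B=0,\qquad y_tZ=y_{t+1}H\ \ (t<k),\qquad y_kZ=0 .
\]
Since $y_1B=0$ implies $y_1H=0$, these conditions are equivalent to
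\begin{equation}\label{eq:left}
\sum_{t=1}^k y_t\lambda^{k-t}\in\cY_{k-1},\qquad y_1\in\mathcal B:=\{y\in\mathcal W: yB=0\}.
\end{equation}
Thus $\nu_j(k)=\dim\cY_{k-2}+\dim(\cU_{k-1}\cap\mathcal B)$ for $k\ge1$. For all $k\ge0$ we obtain
\begin{align*}
\nu_j(k+1)-\nu_j(k)&=\dim\cU_{k-1}+\dim(\cU_k\cap\mathcal B)-\dim(\cU_{k-1}\cap\mathcal B)\\
&=\dim\bigl(\cU_{k-1}+(\cU_k\cap\mathcal B)\bigr).
\end{align*}
This increment lies between $\dim\cU_{k-1}$ and $\dim\cU_k$. It is therefore nonnegative, nondecreasing in $k$ and at most $h_j$. By \eqref{eq:stable}, it equals $h_j$ for $k\ge\rho+1$.

The matrix $\cC_k$ has full row normal rank. Hence $\nu_j(k)=\sum_b\min(j,b)$, where $b$ runs over the exponents of its elementary divisors at $z_0$. For large $j$, the numbers $\nu_j(k)$ and $h_j$ are the orders of $c_k$ and $f$ at $z_0$. This proves the divisibility claims. A finite list of positive integers $b$ is determined by the function $j\mapsto\sum_b\min(j,b)$. So the identities $\nu_j(k+1)=\nu_j(k)+h_j$, valid for all $j$ and $z_0$, prove the claim on elementary divisors. Duality gives the statements for $\cO_k$.
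\end{proof}

We return to $Z=zI-A$ and begin with the zeros at infinity. The next result extends \cite[Lemma~1 and Theorem~3]{ZHA}.

\begin{theorem}\label{thm:inf}
Under \eqref{eq:assume},
\[
\grk\Gamma=m_0\rank D+\sum_{k_i\ge1}\grk\Gamma_{k_i}.
\]
The zeros at infinity of the network, with their orders, are those of the cascades $\cD_{k_i}$ with $k_i\ge1$. If $\delta\ge1$, the network has a zero at infinity if and only if the interconnection has one.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:split}. The cascades of types $\cJ,\cC,\cO$ have normal rank equal to their state dimension. They contribute neither to $\grk\Gamma$ nor to the structure at infinity. Each $\cD_0$ contributes $m_0$ to the rank and has no zeros. For $k\ge1$, the strictly proper system $\cD_k$ has a zero at infinity exactly when $\Gamma_k\ne0$. Finally, $\grk\Gamma_k$ is nonincreasing in $k$, so it is at least $\delta$ by Proposition~\ref{prop:d}.
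\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let the agent, the gain and the interconnection satisfy \eqref{eq:assume}, and let the interconnection have the Kronecker form \eqref{eq:sum}.
\begin{enumerate}
\item The zero polynomial of the network is
\begin{equation}\label{eq:main}
\psi(z)=d(z)^{\sigma}f(z)^{\tau}\prod_i\chi(z,\eta_i)^{a_i}
\prod_i d_{\min(k_i,\kappa)}(z)\prod_i c_{\min(\alpha_i,\rho+1)}(z)\prod_i o_{\min(\beta_i,\rho+1)}(z),
\end{equation}
where
\[
\sigma=\sum_i(k_i-\kappa)_+,\qquad \tau=\sum_i(\alpha_i-\rho-1)_++\sum_i(\beta_i-\rho-1)_+ .
\]
\item A number $z_0$ is a finite zero of the network if and only if one of the following holds:
\begin{enumerate}
\item $\chi(z_0,\eta)=0$ for a finite zero $\eta$ of the interconnection;
\item $d(z_0)=0$ and some $k_i>\kappa$, or $d_{k_i}(z_0)=0$ for some $k_i\le\kappa$;
\item $f(z_0)=0$ and some minimal index exceeds $\rho+1$, or $z_0$ is a root of $c_{\alpha_i}$ or $o_{\beta_i}$ for an index not exceeding $\rho+1$.
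\end{enumerate}
In case (c), $z_0$ is always a root of $f$.
\item The finite elementary divisors of the network consist of $\tau$ copies of $\mathcal F$ and those of the cascades $\cJ_{a_i,\eta_i}$, $\cD_{k_i}$, $\cC_{\min(\alpha_i,\rho+1)}$ and $\cO_{\min(\beta_i,\rho+1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The elementary divisors of a direct sum are those of its summands, and $\det\cJ_{a,\eta}=\chi(z,\eta)^a$. So Lemma~\ref{lem:split} gives
\begin{equation}\label{eq:raw}
\psi=\prod_i\chi(z,\eta_i)^{a_i}\prod_i d_{k_i}\prod_i c_{\alpha_i}\prod_i o_{\beta_i}.
\end{equation}
The recursions in Propositions~\ref{prop:d} and \ref{prop:c} now give parts 1 and 3. By Proposition~\ref{prop:d}, $d_k$ and $d$ have the same roots for $k>\kappa$. By Proposition~\ref{prop:c}, $c_k$ and $o_k$ divide $f^k$, and they are divisible by $f$ for $k>\rho+1$. This gives part 2.
\end{proof}

Thus $\chi$ and the zero polynomials of cascades of at most $\rho+2$ agents suffice for networks of every size. For a minimal SISO agent $g=p(z)/q(z)$ with $q$ monic and $K=1$, we have $\chi=q(z)-\lambda p(z)$, $f=1$ and $\det\cD_k=p(z)^k$. Then
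\begin{equation}\label{eq:siso}
\psi(z)\doteq p(z)^{\sum_ik_i}\prod_i\bigl(q(z)-\eta_ip(z)\bigr)^{a_i},
\end{equation}
and taking roots recovers \cite[Theorem~4]{ZHA}.

Call a polynomial \emph{stable} if all its roots lie in $|z|<1$, and the network \emph{minimum phase} if $\psi$ is stable. The criterion of \cite[Theorem~5]{ZHA} requires lossless SISO agents and a feedthrough of full rank. The following one needs only \eqref{eq:assume}.

\begin{corollary}
The network is minimum phase if and only if all $\chi(\cdot,\eta_i)$ and $d_{k_i}$ are stable, and so are $c_\alpha$ and $o_\beta$ for the largest right and left minimal indices $\alpha,\beta$, when such indices exist. Here $d_{k_i}$ may be replaced by $d$ if $k_i>\kappa$, and $c_\alpha$ or $o_\beta$ by $f$ if the index exceeds $\rho+1$.
\end{corollary}

\begin{proof}
Use part 2 of Theorem~\ref{thm:main}, together with $c_k\mid c_{k+1}$ and $o_k\mid o_{k+1}$.
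\end{proof}

\subsection{Sharpness of the Factorization}

For $\ell\ge1$, let $G$ be the $(\ell+1)\times(\ell+1)$ matrix with entries $g_i$ in the positions $(i+1,i)$, $i=1,\dots,\ell$, and zeros elsewhere. All $g_i$ equal $1/(z-1)$, with one exception specified below. The direct sum of minimal realizations of the $g_i$ is a minimal agent. With $K=I$, the matrix $H$ is strictly block triangular, and
\[
\rho=\ell-1,\qquad\delta=0,\qquad\kappa=\ell+1,\qquad\chi=d=f=\det Z .
\]

\begin{lemma}\label{lem:test}
For these agents, the orders of vanishing at $z=0$ are as follows.
\[
\begin{array}{cl|cccc}
\text{agent}&\text{exception}&\chi&d_k&c_k&o_k\\\hline
\mathrm{I}&g_1=z/(z-1)^2&0&1\text{ if }1\le k\le\ell,\text{ else }0&0&0\\
\mathrm{II}&g_\ell=1/z&1&(k-\ell-1)_+&(k-\ell)_+&(k-1)_+\\
\mathrm{III}&g_1=1/z&1&(k-\ell-1)_+&(k-1)_+&(k-\ell)_+
\end{array}
\]
\end{lemma}

\begin{proof}
In $\cC_k$, $\cO_k$ and $\cD_k$, the block $g_i$ of agent $t$ feeds only the block $g_{i+1}$ of agent $t+1$. Up to zero rows and columns, each cascade is therefore a direct sum of series connections of scalar systems, which we call strings. A string has an input if it starts in agent $1$ and the cascade has an input. It has an output if it ends in agent $k$ and the cascade has an output. If it has both, its zero polynomial is the product of its numerators. Otherwise its zeros are among its poles.

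Agent I has no pole at $0$. So only a string that contains $g_1$ and has both an input and an output contributes. There is one such string in $\cD_k$ if $1\le k\le\ell$, and none otherwise.

For agents II and III all numerators are constant. A string is then controllable if it has an input and observable if it has an output, and in either case it has no zeros. A string with neither contributes order one exactly when it contains the exceptional block. For agent II, the string through $g_\ell$ in agent $t$ starts in agent $1$ exactly when $t\le\ell$, and ends in agent $k$ exactly when $t=k$. Counting the remaining values of $t$ gives the second row. The third row is dual.
\end{proof}

\begin{theorem}\label{thm:sharp}
\begin{enumerate}
\item For every $\rho\ge0$, each of the following occurs for some minimal square agent with $K=I$ and $\rank H=\rho$:
\[
d_\kappa\ne d\,d_{\kappa-1},\qquad c_{\rho+1}\ne f\,c_\rho,\qquad o_{\rho+1}\ne f\,o_\rho .
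\]
\item Two interconnections give the same $\psi$ for every minimal square agent with $K=I$ if and only if they have the same $\psi_0$, the same orders of zeros at infinity, and the same lists of right and of left minimal indices greater than one.
\end{enumerate}
\end{theorem}

\begin{proof}
For part 1, compare orders at $0$ for agents I, II and III, respectively.

For a minimal agent, $c_1=o_1=1$. Sufficiency in part 2 therefore follows from \eqref{eq:raw}. For necessity, the agent $1/z$ gives $\psi=\psi_0$. For agent I, the order of $\psi$ at $0$ is $\#\{i:1\le k_i\le\ell\}$. Varying $\ell$ determines the positive $k_i$. For agent II the order is
\[
\deg\psi_0+\sum_i(k_i-\ell-1)_++\sum_i(\alpha_i-\ell)_++\sum_i(\beta_i-1)_+ .
\]
The first two terms are known and the last is independent of $\ell$. Subtracting the value for $\ell+1$ thus determines $\#\{i:\alpha_i>\ell\}$ for every $\ell\ge1$. Agent III does the same for the $\beta_i$.
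\end{proof}

\subsection{Design of Networks}

By \eqref{eq:raw}, a network has no finite zeros exactly when the interconnection has none and all $d_{k_i},c_{\alpha_i},o_{\beta_i}$ equal $1$. For a minimal SISO agent and a SISO interconnection of relative degree $N$, \eqref{eq:siso} gives $\psi\doteq p(z)^N$. The design condition of \cite[Theorem~6]{ZHA} should therefore be read with a zero-free agent.

For MIMO agents there is an obstruction that no choice of weights removes. It is an analogue for zeros of the controllability bound \cite[Lemma~5]{XueRoy18}, which assumes that $L$ is diagonalizable.

\begin{theorem}\label{thm:size}
Assume \eqref{eq:assume}. If
\[
N>m+p+\rho\max(m,p),
\]
then every root of $f$ is a zero of the network, for every interconnection. The bound cannot be lowered for any $m,p\ge1$ and $\rho\ge0$, even for minimal agents.
\end{theorem}

\begin{proof}
Let $f(z_0)=0$. The square pencil $Z(z_0)-\lambda H$ is singular, so it has a left minimal index $\mu$ and a right minimal index $\mu'$. Its Kronecker form shows that $\mu+\mu'\le\rank H=\rho$. A polynomial left null vector of degree $\mu$ satisfies \eqref{eq:left}, with $j=1$ and $y_1=0$, whenever $k\ge\mu+2$. So $c_k(z_0)=0$ for $k\ge\mu+2$. Dually, $o_k(z_0)=0$ for $k\ge\mu'+2$. Since $f\mid d$, we also have $d_k(z_0)=0$ for $k\ge\rho+3$. Moreover, $\chi(z_0,\eta)=0$ for all $\eta$.

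Suppose $\psi(z_0)\ne0$. Then \eqref{eq:sum} has no summand of type $\cJ$, and adding the lengths gives
\begin{align*}
N&\le r(\rho+2)+(m-r)(\mu+1)+(p-r)(\mu'+1)\\
&\le m+p+r\rho+(\max(m,p)-r)\rho=m+p+\rho\max(m,p).
\end{align*}
For sharpness when $m\ge p$, take agent II with $\ell=\rho+1$, and an interconnection with $m$ blocks $\cC_{\rho+1}$ and $p$ blocks $\cO_1$. Then $N=m+p+\rho m$ and $f(0)=0$, but $\psi(0)\ne0$ by Lemma~\ref{lem:test}. The case $p>m$ is dual.
\end{proof}

\begin{example}
Take $K=I$ and a minimal realization of
\[
G(z)=\begin{pmatrix}0&1/(z-2)\\(z-2)/z^2&0\end{pmatrix}.
\]
Then $\chi=(z-2)(z^2-\lambda^2)$ and $f=z-2$. Let $L=E_N$, $R=(e_1\ \ 0)$, $S=e_N^\top$ and $D=(0\ \ 1)$. This minimal interconnection has the Kronecker form $\cD_0\oplus\cC_N$, so it has no finite or infinite zeros. With any minimal SISO agent the network would be zero-free. Here $c_1=1$, while $c_2(2)=0$ because $(z-2)/z^2$ feeds $1/(z-2)$. Proposition~\ref{prop:c} gives $\psi=c_N=(z-2)^{N-1}$.
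\end{example}

\begin{example}
The factorization $H=BKC$ cannot simply be dropped. In \eqref{eq:Sigma} take $N=1$, $L=\theta$, $R=S=1$, $D=0$ and
\[
A=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad B=C^\top=e_1,\qquad H=\diag(0,1).
\]
The interconnection has the Kronecker form $\cD_1$ for every $\theta$, yet $\psi=z-\theta$.
\end{example}

\section{Zeros of Blocked Networked Systems}\label{sec:blocked}

Now let $A(t),B(t),C(t),K(t)$ be $T$-periodic and common to all agents, while $(L,R,S,D)$ is constant. This includes networks whose links are switched on and off together. Blocking over $t=0,\dots,T-1$ gives a time-invariant system with state $x(0),x(T),\dots$ and stacked inputs and outputs. Let $\Sigma_b(\zeta)$ be its system matrix. The time-invariant case is treated in \cite[Section~4]{ZHA}.

We use the stacked representation of Varga and Van Dooren \cite{Varga}. Put
\[
\hat Z(\zeta)=(E_T^\top+\zeta e_Te_1^\top)\otimes I_n-\diag(A(0),\dots,A(T-1)).
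\]
Let $\hat B,\hat C,\hat K$ be the block diagonal matrices formed from $B(t),C(t),K(t)$, and let $H(t)=B(t)K(t)C(t)$.

\begin{theorem}\label{thm:blocked}
Assume that $D=0$, or that $K(t)=I$ for all $t$. Then Theorem~\ref{thm:main} holds for $\Sigma_b(\zeta)$, including at $\zeta=0$, with the cascades and $\mathcal F$ formed from $(\hat Z,\hat B,\hat C,\hat K)$ and with
\[
\rho=\sum_{t=0}^{T-1}\rank H(t),\qquad
\chi(\zeta,\lambda)=\det\Bigl(\zeta I-\bigl(A(T-1)+\lambda H(T-1)\bigr)\cdots\bigl(A(0)+\lambda H(0)\bigr)\Bigr).
\]
\end{theorem}

\begin{proof}
Stack the network equations for $t=0,\dots,T-1$, substitute $x(T)=\zeta x(0)$, and group the variables by agent and by external channel. The coefficient matrix $\hat\Sigma(\zeta)$ is the matrix \eqref{eq:Sigma} formed from $(\hat Z,\hat B,\hat C,\hat K)$. These data satisfy \eqref{eq:assume}.

The state equations for $t\le T-2$ and the variables $x(1),\dots,x(T-1)$ define a constant invertible submatrix of $\hat\Sigma$. Its Schur complement is $\Sigma_b$, up to permutations. Hence $\hat\Sigma$ is unimodularly equivalent to $I\oplus\Sigma_b$. The same elimination shows that $\det(\hat Z-\lambda\hat B\hat K\hat C)$ equals the stated $\chi$ up to sign. In particular, $\det\hat Z\ne0$. So Lemma~\ref{lem:split} and Propositions~\ref{prop:d} and \ref{prop:c} apply, and they are all that the proof of Theorem~\ref{thm:main} uses.
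\end{proof}

Intermittent communication can create unstable zeros even for zero-free SISO agents.

\begin{example}
Take a minimal realization of $g=1/(z-1)^3$ and the line $L=E_N$, $R=e_1$, $S=e_N^\top$, $D=0$, with $N\ge3$. For $K=1$ the network has no finite zeros. Now let $T=3$, $K(0)=1$ and $K(1)=K(2)=0$. Since $CA^iB=\binom i2$,
\[
C(\zeta I-A^3)^{-1}A^2B=\sum_{i\ge1}\binom{3i-1}{2}\zeta^{-i}=\frac{\zeta^2+7\zeta+1}{(\zeta-1)^3}.
\]
Thus $\chi=(\zeta-1)^3-\lambda(\zeta^2+7\zeta+1)$, $\rho=\delta=1$ and $\kappa=2$. The finite zeros of the blocked network are exactly $(-7\pm3\sqrt5)/2$, and one of them is unstable.
\end{example}

If the weights switch arbitrarily, the Kronecker forms of the frozen and blocked interconnections no longer determine the zeros.

\begin{example}
Let $T=2$, $N=3$, $R=S=D=I$, $L(0)=I+E_3$ and $L(1)=I+X$, where $X=e_1(1\ \ 1\ \ \theta)$. The zero dynamics of the two frozen interconnections and of the blocked interconnection are given by $E_3$, $X$ and $XE_3$. The last two matrices have rank one and trace one, so none of the three Kronecker forms depends on $\theta$. For the agent $1/(z-1)$, however, the zero polynomial of the blocked network is
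\[
\det\bigl(\zeta I-(I+X)(I+E_3)\bigr)=\zeta^3-5\zeta^2+(6-\theta)\zeta-2 .
\]
\end{example}

\section{Conclusions}\label{sec:concl}

For identical MIMO agents coupled as in \eqref{eq:coupling}--\eqref{eq:assume}, we obtained the zero polynomial of the network from the Kronecker invariants of the interconnection and finitely many agent polynomials. Beyond sharp thresholds, each additional order at infinity contributes the leading coefficient of $\chi$, and each additional unit of a minimal index contributes the common factor of its coefficients. The same factorization holds for blocked networks with periodic agents and gains.

The partial multiplicities have been reduced to those of single cascades, but we have given a recursion for them only for the types $\cC$ and $\cO$. Matrix-valued weights, separate coupling channels and arbitrary periodic topologies are not covered. The examples show that the last two require more information than the Kronecker forms used here.

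\end{document}
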